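\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\parity}[1]{\langle #1\rangle}

\title{Sharp Dependence on the Contraction Margin for the Gauss--Southwell Rule in Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
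\maketitle

\begin{abstract}
The Gauss--Southwell rule for the absolute value equation $Ax-|x|=b$ repeatedly reverses a mismatched sign of largest magnitude. For $\|A^{-1}\|_\infty\le r<1$, Chen and Xia first bounded its flip count by $s\kappa(1+r)/(1-r)$ under positive polarity with ratio $\kappa$, where $s$ is the size of the solution support. They later obtained $2^{1+4r/(1-r)^2}n$ without polarity and left the optimal coefficient of $n$ open. We determine this coefficient up to absolute constants. It is
\[
 \Lambda(r)=\frac1{(1-r)^2}\left(1+\log\frac1{1-r}\right).
\]
From any initial signature, no coordinate is flipped more than $2(1+r)\Lambda(r)$ times. Conversely, for every $r$ and all sufficiently large $n$, we construct instances that take $\Omega(\Lambda(r)n)$ flips from natural initialization, however ties are broken. Thus both the square and the logarithm are necessary. We also prove that positive polarity alone limits the Gauss--Southwell and steepest rules to $2s\kappa\log(2\kappa)$ flips, which answers a second question of Chen and Xia. When both hypotheses hold, the factor $(1+r)/(1-r)$ in their first bound can be replaced by one plus its logarithm.
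\end{abstract}
\noindent\textbf{Keywords:} absolute value equation; single flip; Gauss--Southwell; contraction margin; worst-case complexity.

\section{Introduction}\label{sec:intro}
Given a nonsingular $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for $x\in\R^n$ with
\begin{equation}\label{eq:ave}
 Ax-|x|=b.
\end{equation}
We work with its normalized form
\begin{equation}\label{eq:normal}
 x=C|x|+d,\qquad C=A^{-1},\quad d=A^{-1}b.
\end{equation}
The general problem is NP-hard and encodes linear complementarity problems \cite{mang,mame}; see \cite{survey} for a survey. If $\|C\|_\infty\le r<1$, the right-hand side of \eqref{eq:normal} is a contraction and there is exactly one solution $x^*$. We call $1-r$ the contraction margin.

A single-flip method guesses the signs of $x^*$, solves the resulting linear system, and reverses one guess that the computed vector contradicts. Rohn's sign-accord algorithm \cite{rohn} takes the contradicted sign of least index. Chen and Xia \cite{cx1} showed that this choice can cost $2^{n-1}-1$ flips for arbitrarily small $r$, and they proposed the Gauss--Southwell (GS) and steepest rules. Their main theorem \cite[Theorem~4.7]{cx1} assumes both $\|C\|_\infty\le r<1$ and positive polarity with ratio $\kappa$ (Assumption~\ref{ass:polarity} below). It bounds the number $K$ of flips of either rule by
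\begin{equation}\label{eq:old1}
 K\le s\kappa\,\frac{1+r}{1-r},
\end{equation}
where $s$ counts the nonzero entries of $x^*$. Under polarity alone they obtain $\mathcal O(ns\kappa\log(1+\kappa))$ and ask for a linear bound.

The strongest earlier result that we know for the whole range $r<1$ is in their manuscript of December 2026 \cite[Theorem~4.3]{cx2}. It removes polarity for the GS rule and gives
\begin{equation}\label{eq:old2}
 K\le 2^{1+4r/(1-r)^2}\,n.
\end{equation}
The accompanying lower bound is $n-1$, and the optimal coefficient as a function of $r$ is posed as an open problem \cite[Remark~4.5]{cx2}. Linear step counts were known earlier for other methods and classes. They hold for signed elimination and full-step Newton iteration when $\|C\|_\infty<1/2$ \cite{rado,raru}, and for simple principal pivoting on K-matrices \cite{ffgl}.

We solve this problem up to absolute constants. With $\log$ denoting the natural logarithm, put
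\begin{equation}\label{eq:Lambda}
 \eps=1-r,\qquad \Lambda(r)=\frac{1+\log(1/\eps)}{\eps^2}.
\end{equation}
The paper makes three contributions.
\begin{itemize}
\item If $\|C\|_\infty\le r<1$, the GS rule flips each coordinate at most $2(1+r)\Lambda(r)$ times (Theorem~\ref{thm:upper}). The exponential coefficient in \eqref{eq:old2} thus becomes nearly quadratic. At $r=0.9$, for example, it drops from $2^{361}$ to $1255$.

\item There is an absolute constant $c>0$ such that, for every $r\in(0,1)$ and all sufficiently large $n$, some instance forces $c\Lambda(r)n$ flips from natural initialization under every tie-breaking rule (Theorem~\ref{thm:lower}).

\item Under polarity alone, both greedy rules make at most $2s\kappa\log(2\kappa)$ flips. Under the hypotheses of \eqref{eq:old1}, they make at most $s\kappa(1+\log\frac{1+r}{1-r})$ flips (Theorem~\ref{thm:polarity}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds under contraction, and Section~\ref{sec:polarity} treats polarity. Section~\ref{sec:discussion} compares the guarantees and describes their limits. Section~\ref{sec:conclusion} gives a short summary.

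\section{Basic definitions and preliminaries}\label{sec:prelim}
Our terminology follows \cite{cx1}. Absolute values and inequalities act entrywise, $a_+=\max\{a,0\}$, $\one$ is the all-ones vector, and $e_k$ is a standard basis vector.

\subsection{Signatures, mismatches, and selection rules}
For a signature $z\in\{-1,1\}^n$ with $Z=\Diag(z)$, define
\[
 x(z)=(I-CZ)^{-1}d,\qquad w(z)=Zx(z),\qquad t(z)=\max_i\,(-w_i(z))_+ .
\]
The candidate $x(z)$ satisfies $x=Cw+d$. The \emph{mismatch} of coordinate $i$ is $(-w_i(z))_+$, and $i$ is \emph{matched} if this number is zero. A signature is \emph{terminal} if $t(z)=0$, in which case $x(z)$ solves \eqref{eq:normal}.

At a nonterminal signature, the GS rule reverses a sign $z_i$ whose mismatch equals $t(z)$. The steepest rule reverses a mismatched sign for which the new value of $F(z)=\one^Tw(z)$ is largest. Ties may be broken in any way. We write $z^{(0)},z^{(1)},\ldots$ for a trajectory, $i_k$ for the coordinate flipped at $z^{(k)}$, and $t_k=t(z^{(k)})$. Coordinate $j$ is flipped $K_j$ times, and $K=\sum_jK_j$. Natural initialization means $z^{(0)}=\sgn(d)$, with $\sgn(0)=1$. When the solution is unique, we put
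\[
 u=|x^*|,\qquad D(z)=\{i:z_ix_i^*<0\}.
\]

\subsection{Polarity}
The following condition is used only in Section~\ref{sec:polarity}.

\begin{assumption}[Positive polarity]\label{ass:polarity}
Every $I-CZ$ is nonsingular, and there are $0<\alpha\le\beta$ such that $p(z)=(I-C^TZ)^{-1}\one$ satisfies $\alpha\one\le p(z)\le\beta\one$ for all $z$. We set $\kappa=\beta/\alpha$.
\end{assumption}

\begin{lemma}[{Chen and Xia \cite[Section~3]{cx1}}]\label{lem:cx}
Under Assumption~\ref{ass:polarity}, the solution is unique and
\[
 G(z):=\|x^*\|_1-F(z)=2\sum_{i\in D(z)}u_ip_i(z).
\]
Flipping a mismatched coordinate $i$ lowers $G$ by at least $2\alpha|x_i(z)|$. If $\|C\|_1\le\gamma<1/2$, the assumption holds with $\kappa=1/(1-2\gamma)$.
\end{lemma}

\section{A nearly quadratic coefficient for the Gauss--Southwell rule}\label{sec:upper}
Throughout this section $\|C\|_\infty\le r<1$, and $C$ may be singular. Define
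\[
 T(y)=C|y|+d,\qquad R(y)=T(y)-y,\qquad N=(I-|C|)^{-1}.
\]
The Neumann series gives $N\ge0$ and $N\one\le\eps^{-1}\one$. On the orthant $Q(z)=\{y:Zy\ge0\}$ we have $|y|=Zy$, and therefore
\begin{equation}\label{eq:residual}
 T(y)=x(z)+CZ\bigl(y-x(z)\bigr),\qquad R(y)=(I-CZ)\bigl(x(z)-y\bigr).
\end{equation}

\subsection{Weighted flip counts from an auxiliary path}
We accompany the candidates by a point that moves only as far as needed to stay within distance $t_k$ of them. This is a discrete form of the play operator of hysteresis theory \cite{kp}. Each of its moves consumes residual, so its total variation can be bounded as in the analysis of push algorithms \cite{acl}. The matrix $N$, and the margin $\eps t_k$ available at a flip, also appear in the two-flip estimate \cite[Lemma~4.2]{cx2}. The gain here is that the margins of all flips are charged to one budget.

\begin{lemma}[A common budget for all flips]\label{lem:budget}
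Let $z^{(a)},\ldots,z^{(a')}$ be consecutive nonterminal states of a GS trajectory. For every $y\in Q(z^{(a)})$ and every $j$,
\[
 \eps\sum_{a\le k\le a',\ i_k=j}t_k\le\bigl(N|R(y)|\bigr)_j .
\]
\end{lemma}

\begin{proof}
Write $x^{(k)}=x(z^{(k)})$ and set $y^{(a-1)}=y$. For $a\le k\le a'$, let $y_i^{(k)}$ be the point of $[x_i^{(k)}-t_k,\,x_i^{(k)}+t_k]$ nearest to $y_i^{(k-1)}$.

Suppose that $y^{(k-1)}\in Q(z^{(k)})$, as is the case for $k=a$. For each $i$,
\[
 \min\{z_i^{(k)}y_i^{(k-1)},\ z_i^{(k)}x_i^{(k)}+t_k\}
 \le z_i^{(k)}y_i^{(k)}\le z_i^{(k)}x_i^{(k)}+t_k .
\]
The left side is nonnegative, and the GS rule makes the right side zero for $i=i_k$. By induction,
\begin{equation}\label{eq:face}
 y^{(k)}_{i_k}=0,\qquad y^{(k)}\in Q(z^{(k)})\cap Q(z^{(k+1)}).
\end{equation}
Since $\|x^{(k)}-y^{(k)}\|_\infty\le t_k$, identity \eqref{eq:residual} shows that, for $\sigma\in\{-1,1\}$,
\begin{equation}\label{eq:margin}
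 x_i^{(k)}-y_i^{(k)}=\sigma t_k
 \quad\Longrightarrow\quad
 \sigma R_i(y^{(k)})\ge t_k-rt_k=\eps t_k .
\end{equation}

Put $\Delta^{(k)}=y^{(k)}-y^{(k-1)}$. If $\Delta_i^{(k)}\ne0$, the premise of \eqref{eq:margin} holds with $\sigma=\sgn\Delta_i^{(k)}$. Thus $R_i(y^{(k)})$ and $\Delta_i^{(k)}$ never have opposite signs, and
\[
 |R(y^{(k)})|+|\Delta^{(k)}|=|T(y^{(k)})-y^{(k-1)}|
 \le|R(y^{(k-1)})|+|C|\,|\Delta^{(k)}| .
\]
Summing over $k$ shows that $V=\sum_{k=a}^{a'}|\Delta^{(k)}|$ satisfies $V\le|R(y)|+|C|V$. Hence $V\le N|R(y)|$.

Now let $i_k=j$. Then $y_j^{(k)}=0$ and $x_j^{(k)}=-z_j^{(k)}t_k$, so \eqref{eq:margin} gives
\[
 z_j^{(k)}T_j(y^{(k)})\le-\eps t_k .
\]
If $k'\ge a$ is the preceding flip of $j$, the same inequality at $k'$ gives $z_j^{(k)}T_j(y^{(k')})\ge0$. In this case
\[
 \eps t_k\le|T_j(y^{(k)})-T_j(y^{(k')})| .
\]
If there is no such $k'$, then $z_j^{(k)}y_j\ge0$, so $z_j^{(k)}T_j(y)\ge-|R_j(y)|$. In this case
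\[
 \eps t_k\le|R_j(y)|+|T_j(y^{(k)})-T_j(y^{(a-1)})| .
\]
The total variation of $T_j$ along the path is at most $(|C|V)_j$. Adding these inequalities bounds the required sum by the $j$th entry of $(I+|C|N)|R(y)|=N|R(y)|$.
\end{proof}

\subsection{Removing the weights}
We are free to choose the starting point $y$ in Lemma~\ref{lem:budget}. The next choice charges each incorrect sign at most a constant times the smaller of its amplitude and the current largest mismatch. The first inequality in \eqref{eq:start} is due to Chen and Xia \cite[Lemma~4.5]{cx1}, and our proof recovers it along the way.

\begin{lemma}[A starting point with truncated budget]\label{lem:start}
Fix $z$ and let $v=(1+r)t(z)$. Define $\mu_i=\min\{u_i,v\}$ for $i\in D(z)$ and $\mu_i=0$ otherwise. There is $y\in Q(z)$ such that
\begin{equation}\label{eq:start}
 u_i\le v/\eps\quad(i\in D(z)),\qquad N|R(y)|\le2N\mu .
\end{equation}
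\end{lemma}

\begin{proof}
Compose $T$ with the coordinatewise projection onto $Q(z)$, and let $y$ be the fixed point of this contraction. For each $i$, either $R_i(y)=0$, or else $y_i=0$ and $z_iT_i(y)<0$.

Let $x=x(z)$ and $E=\|y-x\|_\infty$, so that $\|T(y)-x\|_\infty\le rE$ by \eqref{eq:residual}. In the first case $|y_i-x_i|\le rE$. In the second, $y_i=0$ and $-t(z)\le z_ix_i\le rE$. Hence $E\le\max\{t(z),rE\}$, which forces $E\le t(z)$. It follows from \eqref{eq:residual} that $\|R(y)\|_\infty\le v$.

Put $f=|y-x^*|$. Since $|T(y)-x^*|\le|C|f$, we have $\|f\|_\infty\le v+r\|f\|_\infty$. For $i\in D(z)$, the signs give $u_i\le f_i\le v/\eps$.

We claim that
\[
 |R_i(y)|+f_i\le|T_i(y)-x_i^*|+2\mu_i .
\]
This is clear if $R_i(y)=0$. Otherwise $f_i=u_i$, and $T_i(y)=R_i(y)$ has sign $-z_i$. For $i\notin D(z)$ we then have $|T_i(y)-x_i^*|=|R_i(y)|+u_i$. For $i\in D(z)$ we have
\[
 |T_i(y)-x_i^*|=|R_i(y)|+u_i-2\min\{u_i,|R_i(y)|\},
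\]
and $|R_i(y)|\le v$ proves the claim. Consequently $|R(y)|+(I-|C|)f\le2\mu$. Multiplying by $N$ and discarding $f\ge0$ finishes the proof.
\end{proof}

\begin{theorem}[Nearly quadratic flip coefficient]\label{thm:upper}
Let $\|C\|_\infty\le r<1$. From any initial signature and with any tie-breaking, the GS rule terminates at $x^*$, and every coordinate $j$ satisfies
\begin{equation}\label{eq:upper}
 K_j\le\frac{2(1+r)}{\eps}\left(1+\log\frac1\eps\right)\sum_{i:\,u_i>0}N_{ji}
 \le2(1+r)\Lambda(r).
\end{equation}
In particular, $K\le2(1+r)\Lambda(r)\,n$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:upper} for every finite initial part of the trajectory. For $\theta>0$, let $S_j(\theta)$ be the sum of $t_k$ over the steps of this part with $i_k=j$ and $t_k\le\theta$. Since $t\int_t^\infty\theta^{-2}\,d\theta=1$ for $t>0$,
\begin{equation}\label{eq:layer}
 K_j=\int_0^\infty S_j(\theta)\,\frac{d\theta}{\theta^2}.
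\end{equation}
If $S_j(\theta)>0$, let $a$ be the first step with $t_a\le\theta$. Every step counted in $S_j(\theta)$ has $k\ge a$. Lemmas~\ref{lem:budget} and~\ref{lem:start}, applied at $z^{(a)}$, give
\[
 S_j(\theta)\le\frac2\eps\sum_{i:\ 0<\eps u_i\le(1+r)\theta}N_{ji}\min\{u_i,(1+r)\theta\}.
\]
Insert this in \eqref{eq:layer} and substitute $v=(1+r)\theta$. The contribution of an index $i$ with $u_i>0$ is
\[
 \frac{2(1+r)}\eps N_{ji}\int_{\eps u_i}^\infty\min\{u_i,v\}\,\frac{dv}{v^2}
 =\frac{2(1+r)}\eps N_{ji}\left(1+\log\frac1\eps\right).
\]
The second inequality in \eqref{eq:upper} follows from $N\one\le\eps^{-1}\one$.
\end{proof}

\begin{corollary}[Dependence on the support]\label{cor:support}
If also $\|C\|_1\le\gamma<1$, then
\[
 K\le\frac{2(1+r)\bigl(1+\log(1/\eps)\bigr)}{(1-r)(1-\gamma)}\,s .
\]
\end{corollary}

\begin{proof}
Sum the first bound in \eqref{eq:upper} over $j$ and use $\|N\|_1\le1/(1-\gamma)$.
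\end{proof}

\section{Sharpness of the square and the logarithm}\label{sec:lower}
We now construct triangular systems that attain the order of Theorem~\ref{thm:upper}. The trajectory passes through $L=\Theta(\log(1/\eps))$ stages, and in stage $k$ the largest mismatch stays close to a number $a_k$. One part of the system produces a signal that swings between $0$ and $1$ about $a_k/\eps$ times in that stage. A second part converts each swing into $\Omega(1/(\eps a_k))$ flips of every coordinate in a large final group. The logarithm arises because the same group is driven in all stages.

Repeated folding is a familiar way to double oscillations; see, for example, \cite{telg}. Making a greedy pivot rule run a clocked circuit is also an established technique \cite{fesa}. The additional requirement here is that every row sum remain at most $1-\eps$. Until the proof of Theorem~\ref{thm:lower}, we assume that $\eps$ is below a sufficiently small absolute constant.

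\subsection{Latches, drivers, and folds}
The system is built from successively defined \emph{gates}. A gate has a parameter $\lambda\in(0,1]$ and an \emph{input} $\sigma$, which is an affine combination of outputs of earlier gates. The \emph{weight} of $\sigma$ is the sum of the absolute values of its coefficients, excluding the constant term. We require
\begin{equation}\label{eq:weight}
 \text{weight of }\sigma\le1-\eps/\lambda .
\end{equation}
The gate consists of $M$ coordinates, called \emph{copies}, where $M$ will be chosen later. Each has the candidate equation
\begin{equation}\label{eq:gate}
 x_i=\frac{(1-\lambda)w_i+2\lambda\sigma}{1+\lambda}.
\end{equation}
A copy with $z_i=1$ is \emph{open}. It has $x_i=\sigma$ and mismatch $(-\sigma)_+$. A copy with $z_i=-1$ is \emph{closed}. It has $x_i=\lambda\sigma$ and mismatch $\lambda\sigma_+$. A gate is open or closed if all its copies are.

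Let $\pi$ be the fraction of open copies and $W$ the mean of the $w_i$ in the gate. There are two kinds of output.
\begin{itemize}
\item A \emph{latch} has output $(W+\lambda\sigma)/(1+\lambda)$. The value of this expression is $\pi\sigma$.
\item A \emph{fold} has $\lambda=1$ and output $W$. If all its copies are matched, then $W=|\sigma|$.
\end{itemize}
By induction, each output is an affine function of $w$ whose coefficient vector has $1$-norm at most one. Thus \eqref{eq:weight} bounds the absolute row sum in \eqref{eq:gate} by $1-2\eps/(1+\lambda)\le r$. The resulting matrix $C$ is lower triangular, has nonnegative diagonal, and satisfies $\|C\|_\infty\le r$.

A \emph{driver of level} $\tau>0$ is an initially closed latch with $\lambda=\eps$ and constant input $\tau/\eps$. Its closed copies have mismatch $\tau$, and its open copies are matched. If its output enters another input with coefficient $v\eps/\tau$, then opening the driver shifts that input by $v$, in $M$ equal steps. This uses weight
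\begin{equation}\label{eq:cost}
 \eps|v|/\tau .
\end{equation}

\subsection{A signal that oscillates at every scale}
Set
\[
 L=\left\lfloor\tfrac18\log_2\tfrac1\eps\right\rfloor,\qquad
 J=\left\lceil\log_2\tfrac1\eps\right\rceil+2L,\qquad
 \delta=\frac\eps4,
\]
and, for $1\le k\le L$,
\[
 a_k=2^{-L-k},\qquad \bar g_k=2\left\lfloor\frac{a_k}{2\eps}\right\rfloor .
\]
Then $a_L\ge\eps^{1/4}$ and $a_k/(2\eps)\le\bar g_k\le a_k/\eps$.

A \emph{cell} is a nonzero vector $g\in\mathbb Z^L$ with $0\le g\le\bar g$. Its \emph{predecessors} are the vectors $g-e_j$ with $g_j\ge1$. Write $\ell_k(g)=g_k+\cdots+g_L$ and $\ell_{L+1}(g)=0$, and let $\parity m\in\{0,1\}$ be the parity of an integer $m$. Cell $g$ will be realized by two latches, and its output will swing $g_k$ times in stage $k$.

\paragraph{The schedule.}
We first fix a finite list of \emph{events}, divided into stages $k=1,\ldots,L$. If $k\ge2$, stage $k$ begins with $J+1$ \emph{tuning events}. Every stage then has rounds $m=\ell_1(\bar g),\ldots,1$, in decreasing order. Round $m$ consists of
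\begin{enumerate}
\item[(a)] one \emph{release event} for each cell with $g_k\ge1$ and $\ell_k(g)=m$, in nonincreasing order of $\ell_1(g)$, followed by
\item[(b)] two consecutive \emph{pulse events} for each cell with $g_k\ge1$ and $\ell_{k+1}(g)=m-1$.
\end{enumerate}
Assign strictly decreasing \emph{levels} to the events, with those of stage $k$ in $[a_k,(1+\delta)a_k]$. Every tuning or pulse event receives its own driver of that level. For $g_k\ge1$, let $\tau(g,k)$ be the level of the release of $g$ in stage $k$.

Define coefficients $\omega_k(g)$ by
\begin{equation}\label{eq:omega}
 \omega_k(g)=0\quad\text{if }g_k=0,\qquad
 \sum_{j\ge k}\omega_j(g)=\tau(g,k)\quad\text{if }g_k\ge1,
\end{equation}
and put $\omega(g)=\sum_j\omega_j(g)$. The ranges of the levels imply
\begin{equation}\label{eq:omegabounds}
 \sum_{j>k}\omega_j(g)\le\frac{(1+\delta)a_k}2,\qquad
 \omega_k(g)\ge\frac{a_k}3\ \text{ if }g_k\ge1,\qquad
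 \omega(g)\le2^{-L}.
\end{equation}

\paragraph{The cells.}
Contraction forces amplitudes to decay from one cell to the next. The following function will serve as the reciprocal amplitude, so its boundedness limits the total decay to a constant factor.

\begin{lemma}[Bounded attenuation]\label{lem:psi}
There is a function $\psi$, defined on the cells and at $0$, with $1\le\psi\le49$ and
\[
 \sum_{k:\,g_k\ge1}\omega_k(g)\bigl(\psi(g)-\psi(g-e_k)\bigr)\ge4\eps
 \qquad\text{for every cell }g.
\]
\end{lemma}

\begin{proof}
Let
\[
 E_k(g)=\exp(L\eps g_k/a_k),\qquad
 \Phi(g)=1+\sum_{k=1}^L\bigl(E_k(g)-1\bigr),\qquad
 \psi=1+\frac{24}L\log\Phi .
\]
Then $1\le\Phi\le Le^L\le e^{2L}$, which gives the range of $\psi$. If $g_k\ge1$, concavity of the logarithm and $L\eps/a_k\le1$ yield
\[
 \psi(g)-\psi(g-e_k)\ge\frac{24}L\,\frac{E_k(g)\bigl(1-e^{-L\eps/a_k}\bigr)}{\Phi(g)}
 \ge\frac{12\eps}{a_k}\,\frac{E_k(g)}{\Phi(g)} .
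\]
Now use $\omega_k(g)\ge a_k/3$ and $\sum_{k:g_k\ge1}E_k(g)\ge\Phi(g)$.
\end{proof}

Set $\eta_0=0$. We construct the cell outputs $\eta_g$ in increasing order of $\ell_1(g)$. For a given cell, abbreviate $\omega=\omega(g)$ and $\psi=\psi(g)$, and put
\[
 \xi_g=\sum_{j:\,g_j\ge1}\frac{\omega_j(g)}{\omega}\,\eta_{g-e_j},\qquad
 \psi'=\psi-\frac{2\eps}\omega .
\]
Lemma~\ref{lem:psi} implies $\psi'\ge1$. The cell has the following two latches.
\[
\begin{array}{c|ccc}
 &\text{parameter}&\text{input}&\text{output}\\ \hline
 \text{first latch}&\omega\psi'&\xi_g/\psi'&o_g'\\
 \text{second latch}&\omega\psi&(1-\psi'o_g')/\psi&o_g''
\end{array}
\]
Its output is $\eta_g=1-\psi o_g''$.

For each $k$ with $g_k\ge1$, we attach the two pulse drivers of $g$ in stage $k$ to one of these latches, called the \emph{target}. The target is the first latch if $\parity{\ell_{k+1}(g)}=0$ and the second otherwise. The first driver shifts its input by $-(1+2\delta)a_k$, and the second shifts it back.

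These definitions satisfy \eqref{eq:weight}. By Lemma~\ref{lem:psi}, $\xi_g$ has weight at most $\psi'-2\eps/\omega$. Hence each input in the table has weight at most $1-2\eps/\lambda$, where $\lambda$ is the parameter of its latch. Moreover,
\begin{equation}\label{eq:lambda}
 \lambda\le49\cdot2^{-L}\le\frac1{4L}.
\end{equation}
A latch receives at most $2L$ drivers, each of weight at most $2\eps$ by \eqref{eq:cost}. Together they use at most $4L\eps\le\eps/\lambda$.

A cell is \emph{free} if both latches are open. It is \emph{locked at $0$} if the first is closed and the second open, and \emph{locked at $1$} in the reverse case. When no pair of pulse events is in progress, the open fractions $\pi',\pi''$ of the two latches give
\[
 \eta_g=1-\pi''(1-\pi'\xi_g).
\]
By induction, all $\eta_g$ then lie in $[0,1]$, all latch inputs are nonnegative, and all open copies in cells are matched. A free cell has $\eta_g=\xi_g$. A cell locked at $v$ has $\eta_g=v$, and its closed copies have mismatch
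\begin{equation}\label{eq:locked}
 \omega|\xi_g-v|=\sum_{j:\,g_j\ge1}\omega_j(g)\,|\eta_{g-e_j}-v| .
\end{equation}
Opening some of these copies does not change the mismatch of the others. Also, the output of a locked cell is unaffected by pulses applied to other cells.

Initially, each cell $g$ is locked at $\parity{\ell_1(g)}$. To \emph{execute} an event means to open all copies of its driver or, for a release, of the closed latch of its cell. The first event of a pulse pair also includes closing all copies of the target.

\begin{lemma}[The schedule is forced]\label{lem:schedule}
On the system of drivers and cells, every GS trajectory executes the events in order. Each flip in stage $k$ has mismatch in $[a_k,(1+2\delta)a_k]$. During the rounds of stage $k$, the output $\eta_{\bar g}$ passes from $0$ to $1$ in $\bar g_k/2$ disjoint time intervals, and it equals $0$ at the end of the stage.
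\end{lemma}

\begin{proof}
In stage $k$, call a cell \emph{waiting} if $g_k\ge1$ and its release is unfinished. Call it \emph{settled} if $g_k=0$ or its pulse pair is finished, and \emph{moving} otherwise. We regard the vector $0$ as settled and locked at $0$. We use induction over the events, treating each pulse pair as one step. The invariant between steps is that waiting cells are locked at $\parity{\ell_k(g)}$, moving cells are free, and settled cells are locked at $\parity{\ell_{k+1}(g)}$. It holds initially, and its form at the end of a stage is the form required at the start of the next. It has three consequences.

(i) Let $g$ be waiting. A predecessor $g'=g-e_j$ either has $g'_k=0$ or is released after $g$. It is therefore locked at $\parity{\ell_k(g')}$, which differs from $\parity{\ell_k(g)}$ exactly when $j\ge k$. By \eqref{eq:omega} and \eqref{eq:locked}, the closed copies of $g$ have mismatch $\tau(g,k)$. This remains true during pulses at other cells.

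(ii) Consider a time between steps in round $m$, after its releases. We claim that every $g$ with $\ell_{k+1}(g)\le m-1\le\ell_k(g)$ has output $\parity{m-1}$. If such a $g$ is waiting, then $\ell_k(g)=m-1$. If it is settled, then $\ell_{k+1}(g)=m-1$. If it is moving, then $\ell_k(g)\ge m$, so its predecessors satisfy the same two inequalities. Induction on $\ell_1(g)$ proves the claim.

(iii) Let $g$ be settled, with no pulse pair in progress. A predecessor $g-e_j$ with $j\le k$ has the same value of $\ell_{k+1}$. Either it is settled, or it is due to be pulsed in the current round and (ii) applies. In both cases its output equals $\eta_g$. By \eqref{eq:omegabounds} and \eqref{eq:locked}, the mismatches in $g$ are at most $(1+\delta)a_k/2$.

Suppose that the next event is a tuning or a release. Its remaining copies have mismatch equal to its level, which is at least $a_k$. All other mismatches are smaller, by (i), (iii), and the strict decrease of the levels. Thus GS executes this event.

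Suppose that a pulse pair is next. By (ii), its target has input and output zero beforehand. As long as only the two drivers and the target are flipped, with the drivers in order, both quantities stay in $[-(1+2\delta)a_k,0]$. Every input has weight at most $1-\eps$, and a latch multiplies its input by $\pi\in[0,1]$. Induction over the gates shows that every other latch input differs from its previous value by at most
\[
 (1-\eps)(1+2\delta)a_k<a_k .
\]
Hence open copies outside the target have mismatch below $a_k$. By (iii) and \eqref{eq:lambda}, closed copies in settled cells have mismatch at most $(1+\delta)a_k/2+a_k/(4L)<a_k$. Waiting cells and later drivers have mismatches below the current level, and closed copies of the target are matched. GS can therefore select only a copy of the current driver or an open copy of the target. Once the first driver is open, any open copies of the target have mismatch $(1+2\delta)a_k$, which exceeds all remaining levels. They are all closed before the second driver starts. That driver then restores the input, leaving the cell locked at $\parity{\ell_{k+1}(g)}$.

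This proves the invariant and the range of the mismatches. After the last event, all cells are locked at $0$ and no mismatch remains. The statement about $\eta_{\bar g}$ follows from (ii), because all $\ell_k(\bar g)$ are even.
\end{proof}

\subsection{Converting oscillations into flips}
For $1\le i\le J$, put $\nu_i=4\eps\,2^{i/2}$ and define $h_i$ by
\begin{equation}\label{eq:h}
 h_0=\eps,\qquad 1+h_i/2=(1+\nu_i)(1+h_{i-1}).
\end{equation}
Since $2^J\le2\eps^{-5/4}$, we have $\sum_i\nu_i=\mathcal O(\eps^{3/8})$, and so $\prod_i(1+\nu_i)\le3/2$. The recursion $h_i=2(1+\nu_i)h_{i-1}+2\nu_i$ then gives
\begin{equation}\label{eq:hbound}
 \eps\le h_i\le\tfrac32\,2^i\Bigl(\eps+8\eps\sum_{j\ge1}2^{-j/2}\Bigr)\le32\cdot2^i\eps .
\end{equation}

Append initially open folds numbered $J,J-1,\ldots,0$, with inputs $\sigma_i$ and outputs $W_i$. During the rounds of stage $k$, the inputs are to be
\begin{equation}\label{eq:folds}
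 \sigma_J=(1+h_J)a_k-\frac{\eta_{\bar g}}{100},\qquad
 \sigma_{i-1}=\frac{W_i-h_ia_k/2}{1+\nu_i}\quad(1\le i\le J).
\end{equation}
We use the constants for $k=1$ in the definition of the gates. For $k\ge2$, the $J+1$ tuning drivers shift the constants from their values in stage $k-1$ to those in stage $k$. As $a_{k-1}-a_k=a_k$, formulas \eqref{eq:cost} and \eqref{eq:hbound} bound the weight of $\sigma_J$ by
\[
 \frac{49}{100}+L\eps(1+64\eps^{-1/4})\le1-\eps .
\]
Since $16L\eps2^{J/2}\le1$, they bound the weight of $\sigma_{i-1}$ by
\[
 \frac1{1+\nu_i}+16L\eps^22^i\le1-\frac{\nu_i}2+\frac{\nu_i}4\le1-\eps .
\]
Thus \eqref{eq:weight} holds for the folds as well.

Each $\sigma_i$ is a polynomial in the open fractions of earlier gates, with coefficients independent of $M$. Choose $M$ so large that one flip changes every $\sigma_i$ by at most $\zeta=\delta a_L/(J+1)$. The output of fold $0$ is unused, so this fold may have any number of copies.

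\begin{lemma}[Flips in the last fold]\label{lem:folds}
Every GS trajectory from the stated initial signature flips each copy of fold $0$ at least $2^{-18}L/\eps^2$ times.
\end{lemma}

\begin{proof}
The trajectory terminates by Theorem~\ref{thm:upper}. Folds do not influence drivers or cells. Deleting their flips therefore leaves a complete GS trajectory of the system in Lemma~\ref{lem:schedule}. Let stage $k$ of the full trajectory end with the last flip of its last event. Every flip in stage $k$ then has mismatch at least $a_k$, because a scheduled flip of that stage is available.

\emph{Mismatch control.} Suppose that all fold copies are matched at the start of stage $k$. This holds for $k=1$, when $\sigma_i=(1+h_i)a_1$. We claim that, throughout the stage, the mismatches in fold $i$ are at most
\[
 (1+2\delta)a_k+(J+1-i)\zeta .
\]
They can increase only after a flip outside the folds or in a fold of larger index. By Lemma~\ref{lem:schedule} and downward induction on $i$, the largest mismatch before such a flip is at most $(1+2\delta)a_k+(J-i)\zeta$. The flip adds at most $\zeta$, which proves the claim. In particular, the mismatches in fold $i$ are at most $(1+3\delta)a_k<(1+h_i)a_k$.

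Call $\sigma_i$ \emph{high} if $\sigma_i\ge(1+h_i)a_k$ and \emph{low} if $\sigma_i\le-(1+h_i)a_k$. After tuning, the mismatch bound and \eqref{eq:h}, \eqref{eq:folds} give two facts.
\begin{enumerate}
\item[(F1)] If $\sigma_i$ is high, fold $i$ is open, and if $\sigma_i$ is low, it is closed. In both cases $W_i=|\sigma_i|$, so $\sigma_{i-1}$ is high when $i\ge1$.
\item[(F2)] If all copies of fold $i\ge1$ have the same sign and one is about to be flipped, then $W_i\le-a_k$. Hence $\sigma_{i-1}$ is low.
\end{enumerate}
By (F1), all $\sigma_i$ are high whenever $\eta_{\bar g}=0$ after tuning. Thus all fold copies are matched at the end of the stage, and the argument applies to every stage.

\emph{One passage.} Consider an interval in the rounds of stage $k$ during which $\eta_{\bar g}$ passes from $0$ to $1$. All folds are open at its start. Put $\Gamma_i=\prod_{j>i}(1+\nu_j)^{-1}\ge2/3$. We claim that, for every $i$, the interval contains a state at which $\sigma_i$ is low or
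\begin{equation}\label{eq:drop}
 \sigma_i\le(1+h_i)a_k-\Gamma_i/100 .
\end{equation}
For $i=J$, take the final state. Assume the claim for some $i\ge1$. If fold $i$ is flipped in the interval, (F2) applies at its first flip. Otherwise it stays open, so $\sigma_i$ is never low and $W_i=\sigma_i$. Then \eqref{eq:drop} holds for $i$ at some state, and \eqref{eq:folds} gives it for $i-1$.

Let $i(k)$ be the largest integer with $2^{i(k)}\eps a_k\le2^{-15}$. Since $\eps$ is small and $2^J\eps a_k\ge1$, we have $0\le i(k)\le J$. By \eqref{eq:hbound},
\[
 2(1+h_{i(k)})a_k\le2a_k+2^{-9}\le1/150 .
\]
For this index, \eqref{eq:drop} also implies that the input is low. Thus $\sigma_{i(k)}$ passes from high to low in the interval.

\emph{Doubling.} Suppose that $\sigma_i$ passes from high to low or from low to high. By (F1), every copy of fold $i$ is flipped during the passage. If $i\ge1$, then $\sigma_{i-1}$ is high at both ends and, by (F2), low just before the first of these flips. Each passage of $\sigma_i$ therefore contains two successive passages of $\sigma_{i-1}$. It follows that each copy of fold $0$ is flipped at least
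\[
 \frac{\bar g_k}2\,2^{i(k)}\ge\frac{a_k}{4\eps}\cdot\frac{2^{-16}}{\eps a_k}=\frac{2^{-18}}{\eps^2}
\]
times in stage $k$. Summing over the $L$ stages completes the proof.
\end{proof}

\subsection{Natural initialization and the worst-case order}
Because Lemma~\ref{lem:folds} holds for all tie choices, its conclusion survives small perturbations of the data. We use this to make $C$ nonsingular and the initial signature natural.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $r\in(0,1)$ there is $n_0(r)$ such that, for each $n\ge n_0(r)$, some AVE \eqref{eq:ave} of dimension $n$ has $\|A^{-1}\|_\infty\le r$ and every GS trajectory from $\sgn(A^{-1}b)$ makes at least $c\Lambda(r)n$ flips.
\end{theorem}

\begin{proof}
First let $\eps$ be small enough for the construction. The number of coordinates outside fold $0$ depends only on $r$. For large $n$, we can therefore give fold $0$ at least $n/2$ copies and obtain a system $(C,d)$ of dimension $n-1$. For small $\eps$ we have $16L\ge1+\log(1/\eps)$. By Lemma~\ref{lem:folds}, every GS trajectory from the constructed signature $z^{(0)}$ makes at least $2^{-23}\Lambda(r)n$ flips.

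Replace $C$ by $(1-\theta)C+(\theta r/2)I$ with $\theta>0$ small. There are finitely many signatures, and their candidates depend continuously on $\theta$. Hence each originally nonterminal signature remains nonterminal, and its new GS choices are among the original ones. Every new trajectory thus begins with a complete original trajectory.

Finally, add a coordinate with equation $x_0=(r/2)w_0+(1-r/2)Y$ and initial sign $1$, where $Y>0$. It has $w_0=Y$ and is never flipped. To the right-hand side of every other candidate equation $i$, add
\[
 z_i^{(0)}\,\frac{\theta r}2\,(Y-w_0).
\]
These terms vanish along the trajectory. For large $Y$, the constant term of equation $i$ has sign $z_i^{(0)}$, so the initialization is natural. All absolute row sums are at most $(1-\theta)r+\theta r=r$. The matrix is triangular with positive diagonal, so it is the inverse of a matrix $A$, and the system has the form \eqref{eq:ave}.

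For the remaining values of $r$, $\Lambda(r)$ is bounded by an absolute constant. By \cite[Theorem~4.15]{cx1}, for every $r>0$ and $n\ge2$ there is an instance with $\|A^{-1}\|_\infty<r$ on which every single-flip rule makes $n-1$ flips from natural initialization. Decreasing $c$ covers this range.
\end{proof}

\begin{corollary}[Sharp dependence on the margin]\label{cor:sharp}
For $r\in(0,1)$ and $n\ge n_0(r)$, the worst-case number of GS flips on the class $\|A^{-1}\|_\infty\le r$ lies between $c\Lambda(r)n$ and $4\Lambda(r)n$. This holds for natural and for arbitrary initialization, and for every tie-breaking rule.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{Linear bounds under polarity alone}\label{sec:polarity}
The truncation in Lemma~\ref{lem:start} has a counterpart for the gap $G$ that needs no norm condition. It leads to linear bounds for both greedy rules. The ratio $\kappa$ plays a role similar to the ratio of extreme positive basic values in the simplex bounds of Kitahara and Mizuno \cite{kimi}.

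\begin{lemma}[Truncated gap bound]\label{lem:gap}
Under Assumption~\ref{ass:polarity}, every signature satisfies
\[
 G(z)\le2\beta\sum_{i\in D(z)}\min\{u_i,t(z)\}.
\]
\end{lemma}

\begin{proof}
Write $w=w(z)$ and $v=u-w$. Then $G(z)=\one^Tv$ and $Cv=x^*-x(z)$. For $i\notin D(z)$, we have $v_i=z_i(Cv)_i\le|(Cv)_i|$. For $i\in D(z)$, we have $|(Cv)_i|=|u_i+w_i|$, and hence
\[
 v_i-|(Cv)_i|=\min\{2u_i,-2w_i\}\le2\min\{u_i,t(z)\}.
\]
Let $\widehat z=\sgn(Cv)$ and $\widehat Z=\Diag(\widehat z)$. Since $p(\widehat z)^T(I-\widehat ZC)=\one^T$,
\[
 G(z)=p(\widehat z)^T\bigl(v-|Cv|\bigr).
\]
The result follows from $0\le p(\widehat z)\le\beta\one$.
\end{proof}

\begin{theorem}[Greedy bounds under polarity]\label{thm:polarity}
Under Assumption~\ref{ass:polarity}, from any initial signature and with any tie-breaking, the GS and steepest rules satisfy
\begin{equation}\label{eq:pol1}
 K\le2s\kappa\log(2\kappa).
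\end{equation}
If in addition $\|C\|_\infty\le r<1$, they satisfy
\begin{equation}\label{eq:pol2}
 K\le s\kappa\left(1+\log\frac{1+r}{1-r}\right).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cx}, a GS step lowers $G$ by at least $2\alpha t_k$. A steepest step lowers it by no less than the GS step from the same state. In particular, both rules terminate. Let $S(\theta)$ be the sum of those $t_k$, $k<K$, that are at most $\theta$. As in \eqref{eq:layer}, $K=\int_0^\infty S(\theta)\theta^{-2}\,d\theta$. If $S(\theta)>0$, let $z$ be the first state with $t(z)\le\theta$. Since $G\ge0$, we have $S(\theta)\le G(z)/(2\alpha)$.

Write $G=2G-G$. Apply Lemma~\ref{lem:gap} to the first term and $G(z)\ge2\alpha\sum_{i\in D(z)}u_i$ to the second. This gives
\[
 S(\theta)\le\sum_{i:\,u_i>0}\bigl(2\kappa\min\{u_i,\theta\}-u_i\bigr)_+ .
\]
The integral of each summand against $\theta^{-2}\,d\theta$ is
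\[
 \int_{u_i/(2\kappa)}^{u_i}\frac{2\kappa\theta-u_i}{\theta^2}\,d\theta+(2\kappa-1)=2\kappa\log(2\kappa),
\]
which proves \eqref{eq:pol1}.

Under the norm condition, put $q=(1+r)/(1-r)$. Lemma~\ref{lem:start} gives $u_i\le q\theta$ for $i\in D(z)$. By Lemma~\ref{lem:gap},
\[
 S(\theta)\le\kappa\sum_{i:\,0<u_i\le q\theta}\min\{u_i,\theta\}.
\]
Each index now contributes $\kappa(1+\log q)$ to the integral, which proves \eqref{eq:pol2}.
\end{proof}

\begin{remark}
Since $1+\log q<q$ for $q>1$, the right-hand side of \eqref{eq:pol2} is smaller than that of \eqref{eq:old1} whenever $r,s>0$. By Lemma~\ref{lem:cx}, inequality \eqref{eq:pol1} gives $\mathcal O_\gamma(s)$ flips for both rules on the class $\|A^{-1}\|_1\le\gamma<1/2$, with no restriction on $\|A^{-1}\|_\infty$.
\end{remark}

\section{Comparison, arithmetic cost, and scope}\label{sec:discussion}
For the GS rule, either hypothesis of \eqref{eq:old1} suffices for a linear bound. We first note that this is not so for the steepest rule, and then collect the estimates.

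\subsection{A steepest cycle under strict contraction}
The six-cycle in \cite[Example~6.1]{cx1} has $\|C\|_\infty>1$. Spreading its fourth coordinate over twelve copies brings it into the class of Section~\ref{sec:upper}.

\begin{example}\label{ex:cycle}
Consider the system
\begin{gather*}
 x_1=1-\tfrac34|x_2|,\qquad x_2=1-\tfrac34|x_3|,\qquad x_3=1-\tfrac34|x_1|,\\
 x_j=2+\tfrac12|x_j|-\tfrac1{12}\bigl(|x_1|+|x_2|+|x_3|\bigr)\qquad(4\le j\le15).
\end{gather*}
Its matrix is nonsingular and has $\|C\|_\infty=3/4$. Put $P=w_1+w_2+w_3$, so that $|P|\le12$. If $z_j=1$ for all $j\ge4$, then $x_j=4-P/6>0$ and $F=48-P$.

At $(z_1,z_2,z_3)=(-1,1,1)$, the first three candidate entries are $(52,-20,76)/37$. Flipping coordinate $1$ gives $P=12/7$, whereas flipping coordinate $2$ gives $P=92/91$. The steepest rule takes the latter. The entries become $(76,-20,148)/91$, and the only admissible flip leads to $(1,-1,1)$. This is a cyclic shift of the starting signs, so the rule cycles by symmetry.
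\end{example}

\subsection{Flip bounds and arithmetic cost}
Table~\ref{tab:comparison} compares the results under identical hypotheses. With the rank-one implementation of \cite{cx1}, initialization costs $\mathcal O(n^3)$ operations and each flip costs $\mathcal O(n^2)$. Theorem~\ref{thm:upper} therefore bounds the dense arithmetic work of GS by $\mathcal O(\Lambda(r)n^3)$.

\begin{table}[ht]
\centering\small
\caption{Flip counts, with $q=(1+r)/(1-r)$ and $B_r=2^{1+4r/(1-r)^2}$.}\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Rule & Hypothesis & Earlier bound & This paper\\
\midrule
GS & $\|C\|_\infty\le r$ & $B_rn$ \cite{cx2} & $2(1+r)\Lambda(r)n$\\
GS, lower bound & $\|C\|_\infty\le r$, $n$ large & $n-1$ \cite{cx1,cx2} & $c\Lambda(r)n$\\
GS & $\|C\|_1,\|C\|_\infty\le r$ & $B_rq^2s$ \cite{cx2} & $2(1+r)\Lambda(r)s$\\
GS / steepest & polarity, $\|C\|_\infty\le r$ & $s\kappa q$ \cite{cx1} & $s\kappa(1+\log q)$\\
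GS / steepest & polarity & $\mathcal O(ns\kappa\log(1+\kappa))$ \cite{cx1} & $2s\kappa\log(2\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

Chen and Xia \cite{cx2} identify GS with Bard's most-negative-basic-variable rule for a linear complementarity problem whose matrix $X$ has Cayley transform $C=(I+X)^{-1}(I-X)$. Every $C$ with $\|C\|_\infty<1$ arises in this way. Corollary~\ref{cor:sharp} thus also gives the worst-case pivot count of that rule on the class $\|C\|_\infty\le r$.

\subsection{Scope and open questions}
All statements concern exact arithmetic. The absolute constants have not been optimized, and for $r<1/3$ the bound of $n$ flips in \cite{cx1} is better than \eqref{eq:upper}. Our threshold $n_0(r)$ grows faster than any power of $1/(1-r)$, so Corollary~\ref{cor:sharp} does not determine the worst case when $n$ is only polynomial in $1/(1-r)$. We also do not know whether the logarithm in \eqref{eq:pol1} is necessary.

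\section{Conclusion}\label{sec:conclusion}
On the class $\|A^{-1}\|_\infty\le r<1$ and in large dimension, the worst-case number of Gauss--Southwell flips per coordinate has order $(1-r)^{-2}\bigl(1+\log\frac1{1-r}\bigr)$. The upper bound charges all flips to the variation of one auxiliary path. The lower bound shows that this budget can be spent, up to a constant factor, at logarithmically many mismatch scales. Positive polarity gives an independent linear bound, which covers the steepest rule as well.

\end{document}
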